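# A Theory of Contrastive Learning with Random Crops: The Optimal Encoder Is Convolutional

Claude

*Autonomous unpublished manuscript*

## Abstract

What does random cropping teach an encoder that has no architecture at all? We minimize a contrastive loss over all functions of the image, for ordinary (non-cyclic) crops of stationary images with finitely many colors and strong spatial mixing. As the crop grows, every minimizer becomes a CNN: it applies fixed local filters at all positions and pools the responses. The pooling weights depend only on how the crops are drawn. The filters are the lowest eigenfunctions of an explicit "width operator" built from the image statistics. This description holds uniformly over all inputs, however unlike the training data. We deduce that, given enough output dimensions, the optimum for any such noise allows a linear readout of any chosen patch statistic on every image. These results concern the GUPA loss of Torralba and Weiss. We prove weaker versions for InfoNCE and for dead leaves images.

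---

Contrastive learning (CL) produces useful representations from low-level augmentations, even when the training images are noise (Baradad et al., 2021; Choi et al., 2026). Torralba and Weiss (2026) explained part of this success. For cyclic crops and other simple augmentations, they showed that a shallow CNN which whitens the power spectrum is globally optimal. For harder augmentations they found the best weights within that architecture. Their analysis leaves two questions open.

The first is where the architecture comes from. Under cyclic crops, every white shift-invariant representation is optimal, so the loss cannot prefer a CNN to a hash of the image's orbit. Ordinary crops admit no such exact invariance. Spectral theories identify the optimum with eigenfunctions of an augmentation operator (HaoChen et al., 2021; Balestriero and LeCun, 2022; Johnson et al., 2023), but do not compute them for crops, and Saunshi et al. (2022) argue that an inductive bias must be supplied. Meanwhile, trained encoders are observed to behave like averages of patch embeddings (Chen et al., 2022).

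The second question is why an encoder trained on noise should do anything sensible on other images. An approximation in mean square over the noise says nothing about a photograph.

We answer both questions for training images with short-range dependence. We show that:

- Every minimizer over all functions is asymptotically a CNN with weighted average pooling. Locality and weight sharing are consequences of the loss.
- Its filters solve an eigenvalue problem that does not depend on the crop size. The images need not be Gaussian.
- The description is valid on every input, and the filters for any one noise span all patch statistics. Nearest-neighbor classification then separates any finite set of ergodic textures, even when their power spectra agree.

Ingrosso and Goldt (2022) showed that convolutional structure can emerge during supervised training of two-layer networks. We know of no earlier result that derives it for the unrestricted optimum of a contrastive loss.

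## 1. The Contrastive Loss and the Crop Operator

An image $x$ is a stationary random field on $\mathbb Z^2$ with values in a finite set of at least two colors. We write $E_A$ for conditional expectation given the pixels $x_A$. If $g$ is a function of $x_A$, then $\tau_ug$ is the same function of $x_{A+u}$. We say that $g$ *lives on* $A$ if it depends only on $x_A$ and has mean zero. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the image distribution, and $\|\cdot\|_\infty$ is the maximum over all images.

Let $Q=\{1,\dots,N\}^2$ and $M=\lceil\beta N\rceil$, where $\beta>0$ is fixed. The two views $x',x''$ of an image are the $N\times N$ crops $x_{Q+U}$ and $x_{Q+U'}$, with $U,U'$ independent and uniform on $\{1,\dots,M\}^2$. A representation $y$ is an **arbitrary** map from $N\times N$ images to $\mathbb R^K$. The loss of Torralba and Weiss is

$$L_{\rm GUPA}=tE|y(x')-y(x'')|^2-\tfrac12\log\det(\Sigma+\epsilon I)-\tfrac12\operatorname{Tr}\big(\Sigma(\Sigma+\epsilon I)^{-1}\big).$$

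Here $t>0$, $\epsilon=1/(2t)$, and the covariance $\Sigma$ of $y$ is constrained to have trace one. Limits are taken as $N\to\infty$ with $K$ fixed.

Put $p(j)=(M-|j|)_+/M^2$. The relative shift of the views has law $p(v)=p(v_1)p(v_2)$. On functions living on $Q$, define the *crop operator*

$$T=E_Q\bar\tau,\qquad \bar\tau=\sum_vp(v)\tau_v .$$

Then $E[f(x')g(x'')]=\langle f,Tg\rangle$, and $T$ is symmetric and positive semidefinite. Its eigenvalues are $\kappa_1\ge\kappa_2\ge\cdots$. We start with the usual spectral reduction.

**Proposition 1.1.** *Suppose $\kappa_1-\kappa_K\to0$. For large $N$, every minimizer of $L_{\rm GUPA}$ satisfies $y-Ey=(K^{-1/2}O+o(1))(f_1,\dots,f_K)^T$, where $O$ is orthogonal and the $f_j$ are orthonormal eigenfunctions of $T$ for $\kappa_1,\dots,\kappa_K$.*

*Proof.* After centering and rotating, $y_i=\sqrt{q_i}\,e_i$ with orthonormal $e_i$ and $q_1\ge\dots\ge q_K$ summing to one. The loss is $2t-2t\sum_iq_i\langle e_i,Te_i\rangle+\sum_i\zeta(q_i)$ for a strictly convex function $\zeta$. Comparison with $q_i=1/K$ and $e_i=f_i$ gives $\sum_i\zeta(q_i)\le K\zeta(1/K)+o(1)$. So $q_i\to1/K$.

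With $q_{K+1}=0$, we have
$$\sum_iq_i\langle e_i,Te_i\rangle=\sum_j(q_j-q_{j+1})\sum_{i\le j}\langle e_i,Te_i\rangle .$$
By Ky Fan's principle, eigenfunctions maximize all the inner sums at once. Since $q_K>0$, a minimizer maximizes the last one. Hence the $e_i$ span a top $K$-dimensional invariant subspace. ∎

Let $P_n$ be the $n\times n$ matrix with entries $p(i-j)$, and let $\lambda_n$ be its top eigenvalue. Let $w$ be the positive unit top eigenvector of $P_N$. The *pooling window* is $W(u)=w(u_1)w(u_2)$ on $Q$, and zero elsewhere. We set $\rho=\lambda_N^2$. Neither depends on the images.

## 2. Image Statistics and the Width of a Filter

For an $a\times b$ rectangle $R$, let $s(R)=a+b$ and let $u_R$ be its lower left corner. We write $R^\ell$ for $R$ enlarged by $\ell$ pixels on every side. The next assumption is in force except in Theorem 3.5.

**Assumption 2.1.** There are $\gamma,C_0,c_0>0$ such that for every rectangle $R$:

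- **(A1)** Every pattern on $R$ has probability at least $\gamma^{|R|}$.
- **(A2)** For every function $g$ of $x_R$, finite set $A$ and $\ell\ge0$,
$$\|E_Ag-E_{A\cap R^\ell}g\|_\infty\le C_0|R|e^{-c_0\ell}\|g\|_\infty .$$

This holds for every positive finite-range Markov random field with strong spatial mixing on all finite domains. Indeed, both terms in (A2) are averages, over the pixels outside $R^\ell$, of the same conditional expectation. The correlation length can be arbitrarily large. For example, Ding et al. (2023, Corollary 1.8) prove this mixing for the Ising model at every temperature above the critical one. In any finite domain, flipping a boundary spin changes the law of the spins at distance at least $d$ by at most $Ce^{-cd}$ in total variation.

A *filter* is a family $\phi=(\phi_R)$, indexed by the rectangles with $u_R=0$, such that $\phi_R$ lives on $R$ and

$$|\phi|_k=\sum_Rs(R)^k\|\phi_R\|_\infty<\infty\quad\text{for every }k .$$

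We also write $\phi$ for the function $\sum_R\phi_R$. Filters may be nonlinear. The CNN with filter $\phi$ is

$$F_N\phi=\sum_R\ \sum_{u:\,R+u\subset Q}W(u)\,\tau_u\phi_R .$$

A filter has *range* $r$ if it uses only rectangles with sides at most $r$. Such a filter can be computed by one convolutional ReLU layer followed by a linear map. Truncating any filter to range $r$ changes $F_N\phi$ by $O(r^{-k})$ in $L^2$, for every $k$ and uniformly in $N$.

The limiting covariance of $F_N\phi$ and $F_N\psi$ is

$$\langle\phi,\psi\rangle_\circ=\sum_u\langle\tau_u\phi,\psi\rangle .$$

Filters with $\|\phi\|_\circ=0$ are called *null*. Let $\mathcal H$ be the completion of the filters modulo null ones. In statistical mechanics, filters are known as interaction potentials (Georgii, 1988).

A *cut* is a horizontal or vertical line between pixels. It divides the plane into half-planes $H$ and $H^c$. We define the *width operator* by

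$$D\phi=\sum_{\text{cuts}}\big(\phi-E_H\phi-E_{H^c}\phi\big).\tag{1}$$

Each term is what remains of $\phi$ after subtracting the predictions made separately from the two sides of a cut. Appendix B shows how to write $D\phi$ as a filter.

**Theorem 2.2.** *$\mathcal H$ has an orthonormal basis of filters $\phi_1,\phi_2,\dots$ with $D\phi_j=\mu_j\phi_j$ in $\mathcal H$, where $\mu_1\le\mu_2\le\cdots$ and $\mu_j\to\infty$.*

We call $\mu_j$ the *width* of $\phi_j$. The proof is in Appendix D.

## 3. Optimal Representations for Contrastive Learning with Random Crops

To allow for ties, let $K'\ge K$ be the last index with $\mu_{K'}=\mu_K$.

**Theorem 3.1.** *For each $j$,*
$$\kappa_j=\rho\big(1-w(1)^2\mu_j\big)+o(1/N),\qquad\text{where } w(1)^2\asymp1/N .$$
*Let $y_N$ be any minimizer of $L_{\rm GUPA}$ over all representations. Then*
$$y_N-Ey_N=K^{-1/2}\,O_N\,(F_N\phi_1,\dots,F_N\phi_{K'})^T+e_N,$$
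$$\|e_N\|\to0,\qquad\|e_N\|_\infty=o(N).$$
*The $K\times K'$ matrix $O_N$ has orthonormal rows, and its row space contains the $j$th coordinate vector whenever $\mu_j<\mu_K$. Moreover, $y_N-Ey_N$ converges in law to $\mathcal N(0,I/K)$.*

*Proof outline.* We write an eigenfunction of $T$ as a sum of functions living on rectangles. A piece of size $s$ is cut by the border of the crop at a rate of order $s/N$, and cutting makes it smaller. The top eigenvalues are within $O(1/N)$ of $\rho$, so their eigenfunctions must consist of pieces of bounded size.

Between cuts, the position of a piece performs a random walk that is killed on leaving $Q$. Its profile converges to $W$ whatever the piece is, which gives weight sharing. Summing the losses along the four sides of $Q$ gives (1). The full proof is in Appendices A–D.

Without a tie, the optimum is thus asymptotically unique up to an isometry of the output. It is also Gaussian, which is the hypothesis under which Torralba and Weiss derived $L_{\rm GUPA}$.

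The two error bounds correspond to two scales. On training images $F_N\phi$ is of order one. On images where $\phi$ has a nonzero average it is of order $N$.

### 3.1. Optimal Representations on Other Images

For a function $g$ of an $r\times r$ patch, let $\bar g(x)$ be the average of $g$ over the patches of $x$, with weights proportional to $W$.

**Theorem 3.2.** *For every patch function $g$ and every $\eta>0$ there is a $K_0$ with the following property. For each $K\ge K_0$ and all large $N$, every minimizer $y_N$ admits an affine map $\Theta_N$, with Lipschitz constant $O(1/N)$, such that*
$$|\Theta_N(y_N(x))-\bar g(x)|\le\eta\quad\text{for every }N\times N\text{ image }x .$$

*Proof outline.* Theorem 2.2 is not enough, because $\mathcal H$ measures error only on the training distribution. We show that the $\phi_j$ are also complete in a norm that controls every input. See Appendix E.

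**Corollary 3.3.** *Take finitely many distinct stationary ergodic image distributions on the same colors, with no other assumption. For each large enough $K$, the nearest-neighbor classifier based on $y_N$, with one labeled example per distribution, has error probability tending to zero.*

So the choice of noise affects which patch statistics are learned first, but none is left out.

### 3.2. More Losses and More Images

For representations on the unit sphere, the infinite-batch InfoNCE loss is (Wang and Isola, 2020)

$$L_{\rm NCE}=tE|y(x')-y(x'')|^2+E_{x'}\log E_{\tilde x}\,e^{-t|y(x')-y(\tilde x)|^2},$$

where $\tilde x$ is a crop of an independent image.

**Theorem 3.4.** *There is a constant $C$ such that, for each $K$ and all large $N$, every minimizer of $L_{\rm NCE}$ satisfies*
$$E|y-F_N\Phi|^2\le CK^{-1/4}$$
*for some vector $\Phi$ of $K$ filters of range $2K^{-1/4}N$.*

The proof is in Appendix F.

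Some procedural noise does not satisfy Assumption 2.1. Call $x$ *locally generated* if $x_u=\Psi(\xi_{u+[0,m]^2})$ for a fixed map $\Psi$ and an i.i.d. finite-valued field $\xi$. Examples are quantized dead leaves with bounded leaves and finitely many depths, and quantized stride-one convolutional generators with fixed weights.

**Theorem 3.5.** *Let $x$ be locally generated, and suppose that some $K$ filters of finite range have a nonsingular Gram matrix for $\langle\cdot,\cdot\rangle_\circ$. For every $\eta>0$ there is an $r$ such that, for all large $N$, every minimizer of $L_{\rm GUPA}$ satisfies $E|y-Ey-F_N\Phi|^2\le\eta$ for some vector $\Phi$ of filters of range $r$.*

The proof is in Appendix G.

## 4. Examples

**White noise.** Group the terms of the Hoeffding (1948) decomposition by their bounding boxes. A term with an $a\times b$ box is annihilated by conditioning on either side of a cut through the box. Its width is therefore $a+b-2$. The optimum first learns the color histogram, then statistics of adjacent pairs, then those with $2\times2$, $1\times3$ and $3\times1$ boxes. Alhakim (2026) finds a related integer spectrum for sliding-window statistics of one-dimensional i.i.d. and Markov sequences.

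**Color jitter.** Take uniform white noise, and apply an independent random permutation to the colors of each view. This composes $T$ with the projection onto permutation-invariant functions. No filter of width zero survives. The surviving filters of width one are spanned by the centered indicators that two adjacent pixels differ. So the first features change from color histograms to edge counts. This agrees with the explanation of Chen et al. (2020) for combining the two augmentations.

**Correlated noise.** Let the rows be independent copies of a reversible Markov chain with positive transition probabilities. Let $h$ be a centered eigenfunction of the transition matrix, with eigenvalue $\theta$. By (1), the filter $h(x_0)$ has width $-2\sum_{j\ge1}\theta^j=-2\theta/(1-\theta)$. Slowly varying features have negative width because they can be predicted from beyond the border.

**The power spectrum.** For centered white noise, let two crops share a fraction $q$ of their pixels. Their mean intensities have correlation $q$. Expanding the square shows that their powers at a fixed frequency $\omega$, with $2\omega\not\equiv0$, have correlation $q^2+o(1)$. So whole-image sinusoids, which are optimal for cyclic crops, lose a constant amount under ordinary crops. The $11\times11$ sinusoids in the experiments of Torralba and Weiss are local filters and escape this loss.

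## 5. Limitations and Extensions

The training images must have short-range dependence. This excludes photographs and exactly scale-invariant noise, although test images are unrestricted. We do not treat resizing or blur.

The theorems concern exact minimizers of population losses. We give no convergence rate in $N$, no bound on $K_0$, and no analysis of gradient descent. An encoder that is close to the optimum only in mean square need not transfer. It does transfer if it is sufficiently local, by Lemma B.2(c).

Theorems 3.4 and 3.5 give the architecture in mean square, but neither the filters nor transfer. For InfoNCE, the receptive field is only shown to be a small fraction of the crop. We do not know whether it stays bounded.

## 6. Conclusion

Ordinary crops differ from cyclic ones in having a border, and the border destroys features in proportion to their width. For the images considered here, this is enough to select a convolutional encoder from among all functions and to determine its filters. Those filters span all patch statistics whichever noise produced them, which gives one reason why features learned from noise are useful elsewhere.

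# Appendix

Throughout, $N$ is large. Constants $C,c>0$ depend on $\beta$ and the image distribution, and subscripts show further dependence. For infinite $A$ and $g$ living on $R$, we take $E_Ag$ to be the uniform limit of $E_{A\cap R^\ell}g$. Then (A2) holds for all $A$.

Let $\mathcal F_k$ be the Banach space of families $(\phi_R)$ with $|\phi|_k<\infty$. There are finitely many colors, so the inclusion $\mathcal F_{k+1}\subset\mathcal F_k$ is compact. For $f$ living on $Q$, set

$$|f|_k=\min\Big\{\sum_{R\subset Q}s(R)^k\|f_R\|_\infty:\ f=\sum_Rf_R,\ f_R\text{ lives on }R\Big\}.$$

For a finitely supported $V:\mathbb Z^2\to\mathbb R$, write $V*g=\sum_uV(u)\tau_ug$.

## A. The Pooling Window and Pooled Functions

**Lemma A.1.** *Uniformly in $1\le n\le n'\le2N$:*

1. *$\lambda_n\asymp n/N$, and the other eigenvalues of $P_n$ lie in $[0,(1-c)\lambda_n]$. The top eigenvector $h_n$, scaled to have maximum one, has all entries at least $c$.*
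2. *$\lambda_{n'}-\lambda_n\asymp(n'-n)/N$.*
3. *The convolution $\bar W=\rho^{-1}p*W$ equals $W$ on $Q$, where it is $\asymp1/N$. On $\mathbb Z^2$ it is bounded by $C/N$ and is $C/N^2$-Lipschitz. Also $w(1)=w(N)$.*

*Proof.* $P_n$ is positive semidefinite because $p$ is an autocorrelation. The entries of $G=(M/n)P_n$ lie in $[0,1/n]$, and are at least $1/(2n)$ when $|i-j|\le M/2$. Split $\{1,\dots,n\}$ into boundedly many intervals of comparable lengths at most $M/4$. Stepping through them shows that a fixed power $G^m$ has all entries in $[c/n,1/n]$.

This gives the bounds on $\lambda_n$ and $h_n$. The Markov matrix proportional to $G^m(i,j)h_n(j)/h_n(i)$ has entries at least $c/n$, so Doeblin's bound gives the gap.

For (2), the two eigenvalue equations give
$$(\lambda_{n'}-\lambda_n)\sum_{i\le n}h_n(i)h_{n'}(i)=\sum_{i\le n<j\le n'}h_n(i)p(i-j)h_{n'}(j)\asymp\frac{n(n'-n)}N .$$
For (3), use that $\sum W\le N$ and that $p(v)$ is at most $M^{-2}$ and is $M^{-3}$-Lipschitz in each coordinate. Reflection symmetry gives $w(1)=w(N)$. ∎

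Let $B_\ell=[-\ell,\ell]^2$. Define $\|g\|_{\rm loc}$ as the infimum of $\sum_{\ell\ge1}\ell^4\|g_\ell\|_\infty$ over expansions $g=\sum g_\ell$ with $g_\ell$ living on $B_\ell$. Then $\|\phi\|_{\rm loc}\le|\phi|_4$, and

$$|\langle g,\tau_ug'\rangle|\le\frac{C\|g\|_{\rm loc}\|g'\|_{\rm loc}}{(1+|u|)^4},\qquad\Big\|\sum_u\tau_ug_u\Big\|^2\le C\sum_u\|g_u\|_{\rm loc}^2 .\tag{2}$$

For terms on $B_\ell$ and $B_{\ell'}$, the first bound is trivial when $|u|\le4(\ell+\ell')$ and follows from (A2) otherwise. The second follows from the first by Young's inequality.

We have $\sum_vW(v)W(v+u)\to1$ for each $u$. Together with (2) and truncation to finite range, this gives, for $\phi,\psi\in\mathcal F_4$,

$$\|F_N\phi\|\le C|\phi|_4,\qquad\|F_N\phi-W*\phi\|\to0,\qquad\langle F_N\phi,F_N\psi\rangle\to\langle\phi,\psi\rangle_\circ .\tag{3}$$

Also $|F_N\phi|_k\le N|\phi|_k$ for every $k$.

**Lemma A.2.** *For a filter $\psi$ and a set $A$, put $b_A=(E_A-1_A(0))\psi$. If $A$ and $A'$ agree on $B_d$, then*
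$$\|b_A-b_{A'}\|_{\rm loc}\le C(1+d)^{-4}|\psi|_8.\tag{4}$$
*Moreover $E_Q(V*\psi)=(V1_Q)*\psi+b$, where $b=\sum_uV(u)\tau_ub_{Q-u}$ satisfies*
$$\|b\|\le C\sqrt N\,\|V\|_\infty|\psi|_8,\qquad\|\bar\tau b\|\le C\|V\|_\infty|\psi|_8 .$$

*Proof.* Let $g=\psi_R$ and $s=s(R)$. Expand
$$E_Ag=E_{A\cap B_{2s}}g+\sum_{\ell>2s}(E_{A\cap B_\ell}-E_{A\cap B_{\ell-1}})g .$$
By (A2), term $\ell$ is at most $Cs^2e^{-c\ell}\|g\|_\infty$. So $\|E_Ag\|_{\rm loc}\le Cs^4\|g\|_\infty$, which suffices if $d<2s$. If $d\ge2s$, the expansions for $A$ and $A'$ agree up to $\ell=d$. This proves (4).

Let $d(u)$ be the largest $d$ for which $u+B_d$ is contained in $Q$ or disjoint from it. Comparison with $A'=\mathbb Z^2$ or $A'=\emptyset$ gives
$$\|b_{Q-u}\|_{\rm loc}\le C(1+d(u))^{-4}|\psi|_8 .$$
At most $C(N+d)$ points have $d(u)=d$. Both bounds on $b$ now follow from (2) and $\|p\|_{\ell^2(\mathbb Z^2)}\le1/M$. ∎

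Define $G_N\psi=E_Q(\bar W*\psi)$. By the lemma and (3), $\|G_N\psi\|\le C|\psi|_8$ and $\|G_N\psi-F_N\psi\|\to0$.

The series (1) equals $-\sum_Hb_H$, summed over all half-planes, and it converges in $\|\cdot\|_{\rm loc}$ by (4). So the double series over translations and cuts that defines $\langle\phi,D\psi\rangle_\circ$ converges absolutely. Each $I-E_H-E_{H^c}$ is self-adjoint, and translations permute the cuts. Hence **$D$ is symmetric** for $\langle\cdot,\cdot\rangle_\circ$.

**Lemma A.3.** *$F_N\phi$ converges in law to $\mathcal N(0,\|\phi\|_\circ^2)$.*

*Proof.* By (3) we may assume finite range. Divide the positions into squares of side $\lfloor N^{1/3}\rfloor$, separated by corridors of width $\lfloor N^{1/6}\rfloor$. The corridors contribute $o(1)$ in $L^2$ by (2). By (A2), the joint law of the sums over the squares is within $N^Ce^{-cN^{1/6}}$ of the product law in total variation. Each sum is $O(N^{-1/3})$, so Lindeberg's theorem applies. ∎

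## B. Decomposing Functions over Rectangles

Let $A$ be a rectangle or a half-plane. We say that $R$ *protrudes from $A$ by $j$* if $j\ge0$ is least such that $R\subset A^j$.

**Lemma B.1.** *Let $g$ live on $R$, let $s=s(R)$, and let $R$ protrude from $A$ by $j\ge1$. There is an expansion of $E_Ag$, linear in $g$, into functions $g_i$ living on rectangles $R_i\subset A$, such that for every $k\ge1$*
$$\sum_is(R_i)^k\|g_i\|_\infty\le m_k(s,j)\|g\|_\infty,\qquad\text{where}\quad\sum_{j\ge1}m_k(s,j)\le\frac2ks^{k+1}+C_k .$$

*Proof.* With $\ell_0=\lceil\sqrt s\rceil$, write
$$E_Ag=E_{A\cap R^{\ell_0}}g+\sum_{\ell>\ell_0}(E_{A\cap R^\ell}-E_{A\cap R^{\ell-1}})g .$$
The set $A\cap R^\ell$ is empty or is a rectangle of size at most $s+3\ell-j$. By (A2) we may take
$$m_k(s,j)=(s+3\ell_0-j)_+^k+C\sum_{\ell>\ell_0}s^2e^{-c\ell}(s+3\ell-j)_+^k .$$
Summed over $j$, the first term is at most $(s+3\ell_0)^{k+1}/(k+1)\le2s^{k+1}/k+C_k$. The second is at most $C_k$, because $s\le\ell^2$. ∎

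A cut that misses $R$ has one side containing $R$, and exactly $s-2$ cuts pass through $R$. So for $g$ living on $R$,
$$Dg=(s-2)g-\sum_{H\not\supset R}E_Hg .$$
For each $j\ge1$ there are four half-planes from which $R$ protrudes by $j$. Expand each $E_Hg$ by Lemma B.1, and translate every piece so that its corner is at the origin. These translations change no inner product $\langle\cdot,\cdot\rangle_\circ$. We obtain $D$ as an operator on filters, of the form

$$D=S-B,\qquad(S\phi)_R=s(R)\phi_R,\qquad|B\phi|_k\le\frac8k|\phi|_{k+1}+C_k|\phi|_k .\tag{5}$$

Being symmetric, it preserves null filters.

Next, put $\Delta_R=\sum\pm E_{R'}$. The sum runs over the sixteen ways to delete some of the first row, last row, first column and last column of $R$, and the sign is the parity of the number of deletions. Telescoping in each coordinate gives $\sum_{R\subset A}\Delta_R=E_A$ on centered functions, for every rectangle $A$.

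**Lemma B.2.** *Let $r\ge1$.*

*(a) If $f$ lives on $Q$ and $k\ge0$, then $\sum_{R\subset Q}s(R)^k\|\Delta_Rf\|_\infty\le C_k|f|_{k+6}$, and*
$$|f|_k\le e^{C_kr^2}N\|f\|+C_kr^{-1}|f|_{k+7}.$$

*(b) If $k\ge4$ and $\phi\in\mathcal F_{k+7}$, then $\phi$ differs by a null element from some $\phi'$ with*
$$|\phi'|_k\le e^{C_kr^2}\|\phi\|_\circ+C_kr^{-1}|\phi|_{k+7}.$$

*(c) If $\|f_N\|\to0$ and $|f_N|_7=O(N)$, then $\|f_N\|_\infty=o(N)$.*

*Proof.* Let $g$ live on a rectangle $A$ of size $s$, and let $R$ protrude from $A$ by $j$. If $j\ge1$, an extreme row or column of $R$ misses $A^{j-1}$. Pairing the terms of $\Delta_R$ that differ by this deletion, (A2) gives $\|\Delta_Rg\|_\infty\le Cs^2e^{-cj}\|g\|_\infty$. The same bound is trivial for $j=0$. There are at most $(s+2j)^4$ such rectangles $R$, so

$$\sum_Rs(R)^k\|\Delta_Rg\|_\infty\le C_ks^{k+6}\|g\|_\infty .\tag{6}$$

This proves the first bound in (a). Applied with $k+1$, it shows that the rectangles with $s(R)>r$ contribute at most $C_kr^{-1}|f|_{k+7}$.

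Now fix $R$ with $u_R=0$ and $s(R)\le r$. By (A1), every $g$ living on $R$ satisfies $\|g\|_\infty\le\|g\|_{\rm loc}\le e^{Cr^2}\|g\|$. Hence $\|\Delta_{R+u}f\|_\infty\le e^{Cr^2}\|E_{R+u}f\|$. Let $g_u$ be $E_{R+u}f$ scaled to unit norm, or zero if it vanishes. By (2),
$$\sum_{u:R+u\subset Q}\|E_{R+u}f\|=\Big\langle f,\sum_ug_u\Big\rangle\le e^{Cr^2}N\|f\| .$$
Summing over the at most $r^2$ shapes proves (a).

For (b), expand each component of $\phi$ using all the $\Delta_R$, and translate the pieces to the origin. This gives $\phi'_R=\Delta_Rg$, where $g=\sum_uE_R\tau_u\phi$. Large rectangles are controlled by (6). For $s(R)\le r$,
$$\|g\|^2=\langle g,\phi\rangle_\circ\le\|g\|_\circ\|\phi\|_\circ\le e^{Cr^2}\|g\|\,\|\phi\|_\circ,$$
so $\|\phi'_R\|_\infty\le e^{Cr^2}\|\phi\|_\circ$.

For (c), use $\|f\|_\infty\le|f|_0$ and (a), letting first $N$ and then $r$ tend to infinity. ∎

## C. The Top Eigenfunctions Are Local

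The next proof uses a two-norm inequality, in the style of Ionescu Tulcea and Marinescu (1950).

**Lemma C.1.** *We have $\kappa_1\le\rho+C/N$. If $Tf=\kappa f$ with $\|f\|=1$ and $\kappa\ge\rho-m/N$, then $|f|_k\le C_{k,m}N$ for every $k$.*

*Proof.* Give an $a\times b$ rectangle $R\subset Q$ with corner $u$ the weight
$$h(R)=h_{N-a+1}(u_1)\,h_{N-b+1}(u_2)\in[c_1,1].$$
Define $|f|'_k$ like $|f|_k$, with $h(R)s(R)^k$ in place of $s(R)^k$. Take a decomposition $f=\sum f_R$ that attains $|f|'_k$. We split $Tf_R=\sum_vp(v)E_Q\tau_vf_R$ into two parts, writing $s=s(R)$.

If $R+v\subset Q$, then $E_Q$ does nothing. By Lemma A.1, the total weight of these terms is
$$\sum_{v:R+v\subset Q}p(v)h(R+v)=\lambda_{N-a+1}\lambda_{N-b+1}h(R)\le\Big(\rho-\frac{c_2(s-2)}N\Big)h(R).$$

For each $j\ge1$, at most $8M$ shifts in the support of $p$ make $R+v$ protrude from $Q$ by $j$. Each has probability at most $M^{-2}$. By Lemma B.1, all the protruding terms together cost at most
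$$\frac8M\Big(\frac2ks^{k+1}+C_k\Big)\|f_R\|_\infty .$$

The constants $c_1,c_2$ do not depend on $k$. Choose $k_0$ with $16/(\beta c_1k_0)\le c_2/2$. Adding the two parts gives, for $k\ge k_0$,

$$|Tf|'_k\le\Big(\rho+\frac{C_k}N\Big)|f|'_k-\frac{c_2}{2N}|f|'_{k+1}.\tag{7}$$

Applied to a top eigenfunction, this bounds $\kappa_1$. For $f$ as in the statement, it gives $|f|_{k+1}\le C_{k,m}|f|_k$, and hence $|f|_{k+7}\le C_{k,m}|f|_k$. Now take $r$ large in Lemma B.2(a) and absorb the last term. Smaller $k$ follow by monotonicity. ∎

## D. Weight Sharing and the Optimal Filters

**Lemma D.1.** *Let $f_N$ be eigenfunctions as in Lemma C.1, with $m$ fixed. Every subsequence has a further subsequence along which $\|f_N-F_N\phi\|\to0$, for a filter $\phi$ with $|\phi|_k\le C_{k,m}$ for all $k$.*

*Proof.* Put $g_R=\tau_{-u_R}\Delta_Rf_N$ for $R\subset Q$. Lemmas B.2 and C.1 give $\sum_Rs(R)^k\|g_R\|_\infty\le C_{k,m}N$. So the filter
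$$\phi^N=\sum_{R\subset Q}W(u_R)g_R$$
satisfies $|\phi^N|_k\le C_{k,m}$.

Let $\mathcal PV=p*(V1_Q)$. Restricted to $Q$, this is $P_N\otimes P_N$. For a point mass $\delta_u$ with $u\in Q$, Lemma A.1 and $\|p\|_{\ell^2}\le1/M$ give, for $n\ge1$,
$$\|\mathcal P^n\delta_u\|_\infty\le\frac{C\rho^n}{N^2},\qquad\|\rho^{-n}\mathcal P^n\delta_u-W(u)\bar W\|_{\ell^2}\le\frac{C(1-c)^n}N .$$

We have $Tf_N=\sum_RE_Q((\mathcal P\delta_{u_R})*g_R)$ exactly. By Lemma A.2,
$$\|TE_Q(V*g_R)-E_Q((\mathcal PV)*g_R)\|\le C\|V\|_\infty s(R)^8\|g_R\|_\infty .$$
Iterate up to $n=\lceil\sqrt N\rceil$, using $\|T\|\le\rho+C/N$, and then apply (2). The result is
$$\|\rho^{-n}T^nf_N-G_N\phi^N\|\le C_m\big(n/N+(1-c)^n\big)\to0 .$$
Finally $\rho^{-n}T^nf_N=(1+o(1))f_N$, and by compactness a subsequence of $\phi^N$ converges in every $\mathcal F_k$. ∎

**Lemma D.2.** *Let $\phi,\psi$ be filters, and let $f_N$ live on $Q$ with $\|f_N-F_N\phi\|\to0$. Then*
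$$\langle f_N,(\rho-T)G_N\psi\rangle=\rho\,w(1)^2\big(\langle\phi,D\psi\rangle_\circ+o(1)\big).$$

*Proof.* Write $G_N\psi=W*\psi+b$ as in Lemma A.2. Since $\bar\tau(W*\psi)=\rho\bar W*\psi$, we get $(T-\rho)G_N\psi=E_Q\bar\tau b$. Also $\|\bar\tau b\|=O(1/N)$. Therefore
$$\langle f_N,(T-\rho)G_N\psi\rangle=\langle W*\phi,\bar\tau b\rangle+o(1/N)=\rho\langle\bar W*\phi,b\rangle+o(1/N).$$
The Lipschitz bound on $\bar W$ and (2) give
$$\langle\bar W*\phi,b\rangle=\sum_u\bar W(u)^2\langle\phi,b_{Q-u}\rangle_\circ+O(N^{-2}).$$

Let $L=\lceil N^{1/4}\rceil$. The points with $d(u)>L$ contribute $O(N^{-1}L^{-2})$. Those within $3L$ of a corner of $Q$ contribute $O(L^2N^{-2})$.

Each remaining point $u$ is near one side of $Q$. Let $H\supset Q$ be the half-plane bounded by that side. By (4), replacing $b_{Q-u}$ with $b_{H-u}$ costs $O(N^{-1}L^{-3})$ in total. Moreover
$$\bar W(u)^2=w(1)^2w(u')^2(1+O(L/N)),$$
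where $u'$ is the coordinate along the side.

Along each side, the weights $w(u')^2$ sum to $1-o(1)$. Across the four sides, $H-u$ runs once through each half-plane whose boundary is within about $L$ of the origin. The sum is therefore
$$w(1)^2\sum_H\langle\phi,b_H\rangle_\circ+o(1/N)=-w(1)^2\langle\phi,D\psi\rangle_\circ+o(1/N).\qquad∎$$

**Proof of Theorem 2.2 and of the eigenvalue formula.** We first show that $\mathcal H$ is infinite-dimensional. If $\chi$ is null, then $\|F_N\chi\|_\infty=o(N)$ by (3) and Lemma B.2(c). So $\chi$ has mean zero under every stationary law. Averages over periodic images thus define linear functionals on filters modulo null ones.

The functionals of distinct periodic orbits are linearly independent. Indeed, a combination of orbit measures that annihilates all filters is a multiple of the image law. By (A1) that law is not finitely supported, so the combination is zero.

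Define $\mu_j$ as the $j$th min–max value of $\langle\psi,D\psi\rangle_\circ$ on filters modulo null ones, and put
$$\mu_j^N=\frac{\rho-\kappa_j}{\rho\,w(1)^2}.$$
Testing $T$ on the functions $G_N\psi$ and using Lemma D.2 gives $\limsup\mu_j^N\le\mu_j$. Lemma C.1 gives $\mu_j^N\ge-C$.

Lemma D.1 therefore applies to orthonormal eigenfunctions $f_j$ for $\kappa_j$. Within any subsequence, a diagonal argument gives $\mu_j^N\to\mu_j'$ and $\|f_j-F_N\phi_j\|\to0$ for all $j$. The $\phi_j$ are orthonormal by (3). Lemma D.2 gives $\mu_j'\langle\phi_j,\psi\rangle_\circ=\langle\phi_j,D\psi\rangle_\circ$ for every filter $\psi$, so $D\phi_j=\mu_j'\phi_j$. The span of $\phi_1,\dots,\phi_j$ shows that $\mu_j\le\mu_j'$. Hence $\mu_j^N\to\mu_j$, which is the eigenvalue formula.

If the $\mu_j$ were bounded, one value of $m$ would serve for all $j$ in Lemma D.1. The $\phi_j$ would then lie in a compact subset of $\mathcal H$, contradicting orthonormality. So $\mu_j\to\infty$.

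For completeness, choose $J$ with $\mu_{J+1}>\mu_J$. Given a filter $\psi$, let $\psi'$ be its component orthogonal to $\phi_1,\dots,\phi_J$. The min–max principle on the span of $\phi_1,\dots,\phi_J,\psi'$ gives
$$\mu_{J+1}\|\psi'\|_\circ^2\le\langle\psi',D\psi'\rangle_\circ\le\langle\psi,D\psi\rangle_\circ+|\mu_1|\,\|\psi\|_\circ^2 .$$
So $\psi'\to0$ as $J\to\infty$. ∎

**Proof of Theorem 3.1.** The eigenvalue formula shows that Proposition 1.1 applies. Within any subsequence, the preceding argument gives $\|f_j-F_N\tilde\phi_j\|\to0$ for orthonormal eigenfunctions $\tilde\phi_j$ of $D$ with widths $\mu_j$, $j\le K$. Modulo null filters, these are combinations of $\phi_1,\dots,\phi_{K'}$. Their span contains every $\phi_j$ with $\mu_j<\mu_K$.

Thus the $L^2$ error for the best admissible $O_N$ tends to zero along a further subsequence of every subsequence, and so it tends to zero. Each coordinate of $e_N$ has $|\cdot|_7=O(N)$ by Lemma C.1. Lemma B.2(c) gives the uniform bound. Lemma A.3, applied to linear combinations of the $\phi_j$, gives the Gaussian limit. ∎

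## E. Reading Out Patch Statistics

For $k\ge4$, let $X_k\subset\mathcal H$ be the quotient of $\mathcal F_k$ by its null elements, with quotient norm $|\cdot|_k^*$. Fix $\theta=\pi/30$ and $k=\lceil32/\sin\theta\rceil$. The next proof follows Keldysh's method of proving completeness by the Phragmén–Lindelöf principle (see Gohberg and Krein, 1969). The growth estimate it needs comes from Lemma B.2(b).

**Lemma E.1.** *The span of the $\phi_j$ is dense in $X_k$.*

*Proof.* We complexify all spaces.

*Step 1: the resolvent outside a sector.* If $|\arg z|\ge\theta$ and $s>0$, then $|s-z|\ge\max(s,|z|)\sin\theta$. By (5), for each $i\ge k$ and all large such $z$, the operator $B(S-z)^{-1}$ has norm at most $1/2$ on $\mathcal F_i$. So $D-z:\mathcal F_{i+1}\to\mathcal F_i$ is invertible, and its inverse has norm $O(1/|z|)$ on $\mathcal F_i$.

The same holds on the quotients. Surjectivity passes to them. Injectivity follows from symmetry and Theorem 2.2, because $z$ is not one of the $\mu_j$.

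*Step 2: an entire function.* Fix a large negative $z_0$ for which Step 1 applies with $i=k,\dots,k+6$. Then $Y=(D-z_0)^{-1}$ is compact on $X_k$. For a filter $\psi$, the equation $(D-z)u=\psi$ is equivalent to

$$u=Y\big(\psi+(z-z_0)u\big).\tag{8}$$

By Riesz–Schauder theory, its solution $u(z)$ is a meromorphic $X_k$-valued function on $\mathbb C$. In $\mathcal H$ it equals $\sum_j\langle\psi,\phi_j\rangle_\circ\phi_j/(\mu_j-z)$. So its principal parts lie in the span of the $\phi_j$, and $\|u(z)\|_\circ\le\|\psi\|_\circ/|\operatorname{Im}z|$.

Let $\Lambda$ be a bounded functional on $X_k$ that annihilates every $\phi_j$. Then $\Lambda(u(z))$ is entire.

*Step 3: its growth.* Here constants may depend on $\psi$ and $\Lambda$. Using (8) seven times gives
$$|u|^*_{k+7}\le C(1+|z|)^7(1+|u|^*_k).$$
Apply Lemma B.2(b) with $r$ a large multiple of $(1+|z|)^7$, and absorb the last term. This gives
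$$|\Lambda(u(z))|\le e^{C(1+|z|)^{14}}\big(1+|\operatorname{Im}z|^{-1}\big).$$
The logarithm of the last factor has bounded averages over unit discs. By subharmonicity we may drop that factor, so $\Lambda(u(z))$ has order at most $14$.

*Step 4: conclusion.* By Step 1, $\Lambda(u(z))$ tends to zero outside a sector of opening $\pi/15<\pi/14$. By the Phragmén–Lindelöf principle it is bounded, so it vanishes identically.

Apply this with $(D-z_0)\psi$ in place of $\psi$, and evaluate at $z_0$. We get $\Lambda(\psi)=0$ for every filter $\psi$. Filters are dense in $X_k$, so $\Lambda=0$. The Hahn–Banach theorem finishes the proof. ∎

**Proof of Theorem 3.2.** Let $\psi=g-Eg$. Then $\bar g-Eg=F_N\psi/Z_N$ with $Z_N\ge cN$. Given $\eta'>0$, Lemma E.1 provides a real combination $\phi=\sum_{j\le J}a_j\phi_j$ and a null $\chi\in\mathcal F_k$ with $|\psi-\phi-\chi|_k\le\eta'$. Since $\|F_N\chi\|_\infty=o(N)$,
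$$\|F_N\psi-F_N\phi\|_\infty\le\eta'N+o(N).$$

Choose $K_0$ with $\mu_{K_0}>\mu_J$. For $K\ge K_0$, the vector $a$, padded with zeros, lies in the row space of $O_N$. By Theorem 3.1, uniformly over images,
$$F_N\phi=\sqrt K\,(O_Na)\cdot(y_N-Ey_N)+o(N).$$
Divide by $Z_N$ and take $\eta'$ small. ∎

**Proof of Corollary 3.3.** A unit shift changes the normalized weights $W/\sum W$ by $o(1)$ in $\ell^1$. By the mean ergodic theorem, under each ergodic law every $\bar g$ converges in probability to the mean of $g$. The same holds for $F_N\phi_j/\sum W$. By Theorem 3.1, two samples of one law have representations at distance $o(N)$ in probability.

Two distinct laws differ on the mean of some patch function. By Theorem 3.2, for large $K$ their samples have representations at distance at least a fixed multiple of $N$, with probability tending to one. ∎

## F. The InfoNCE Loss

**Lemma F.1.** *Fix $0<\alpha\le1/2$. For large $N$ and every $f$ living on $Q$, there is a filter $\Phi$ of range $2\alpha N$ with*
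$$\|f-F_N\Phi\|^2\le C\alpha\|f\|^2+C\alpha^{-3}\delta^2,\qquad\delta^2=(\rho+o(1))\|f\|^2-\langle f,Tf\rangle .$$
*The $o(1)$ term does not depend on $f$.*

*Proof.* Let $\ell=\lceil\log^2N\rceil$. Interpolating between (A2) and the trivial $L^1$ bound gives, for all $g$ living on a rectangle $R$ with sides $O(N)$,

$$\|E_Ag-E_{A\cap R^\ell}g\|\le N^{-10}\|g\| .\tag{9}$$

Errors of this size are absorbed into $\delta$, and we ignore them.

*The profile of $f$.* Write $\bar\tau=\bar\tau_1\bar\tau_2$ as a product of horizontal and vertical averages. Let $E^i_a$ be conditioning on $\{u_i\le a\}$, and put
$$\hat g(a)=\tau_{(-a,0)}(E^1_a-E^1_{a-1})g .$$
On functions living on finite sets, $g\mapsto\hat g$ is an isometry into $\ell^2(\mathbb Z;L^2)$. It turns horizontal translations into shifts and $E^1_a$ into truncation.

Suppose $g$ lives on a rectangle with columns $1,\dots,N$ and $O(N)$ rows. By (9), $\hat g$ is supported on $[1-\ell,N]$. The matrix $p(a-a')$ on that interval differs from the zero-padded $P_N$ by $o(1)$ in Hilbert–Schmidt norm. So Lemma A.1 gives, with $v=\sum_aw(a)\hat g(a)$,

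$$\langle g,\bar\tau_1g\rangle\le(\lambda_N+o(1))\|g\|^2-c\|\hat g-w\otimes v\|^2 .\tag{10}$$

Apply the vertical version of (10) to the average of $M$ consecutive horizontal translates of $f$. This gives $\langle f,Tf\rangle\le(\lambda_N+o(1))\langle f,\bar\tau_1f\rangle$. Then (10) for $f$ gives $\|\hat f-w\otimes v\|\le C\delta$. The same holds in the vertical direction.

*Rebuilding $f$ from a corner.* Put $\alpha_1=\alpha$, $\alpha_2=\alpha^2$ and $n_i=\lceil\alpha_iN\rceil$. With $\mathbf e_1,\mathbf e_2$ the coordinate vectors, define
$$\Gamma_i=\Big(\sum_{a\le n_i}w(a)\Big)^{-1}\ \sum_{j=1}^{N-n_i-4\ell+1}w(j)\,\tau_{(j-1+2\ell)\mathbf e_i},\qquad J_i=\Gamma_iE^i_{n_i}.$$

As a convolution, $\Gamma_i$ maps $w1_{[1,n_i]}$ to an average of copies of $w$, each shifted and truncated by $O(n_i)$. This average is within $C\sqrt{\alpha_i}$ of $w$ in $\ell^2$. On sequences supported on $2n_i$ points, Young's inequality shows that $\Gamma_i$ has norm at most $C/\sqrt{\alpha_i}$. Hence
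$$\|f-J_if\|\le C\sqrt{\alpha_i}\,\|f\|+C\delta/\sqrt{\alpha_i}.$$

By (9), the horizontal transform of $f-J_2f$ vanishes for $a<1-2\ell$. So $J_1$ enlarges this function by a factor of at most $C/\sqrt\alpha$. It follows that
$$\|f-J_1J_2f\|\le C\sqrt\alpha\,\|f\|+C\alpha^{-3/2}\delta .$$

Since $E^1_{n_1}$ commutes with vertical translations, $J_1J_2f=\Gamma_1\Gamma_2E^1_{n_1}E^2_{n_2}f$. Using (9) twice, we may replace $E^1_{n_1}E^2_{n_2}f$ with a function living on $[1-2\ell,n_1+2\ell]\times[1-2\ell,n_2+2\ell]$. By construction, $\Gamma_1\Gamma_2$ maps such a function to some $F_N\Phi$ of the required range. ∎

**Proof of Theorem 3.4.** For $K<16$ take $\Phi=0$. Otherwise, let $y^0=y-Ey$ and $A(y)=\sum_j\langle y_j^0,Ty_j^0\rangle$. The first term of $L_{\rm NCE}$ equals $2t(E|y^0|^2-A(y))$. By Jensen's inequality, the second is at least $-2tE|y^0|^2$. So
$$L_{\rm NCE}(y)\ge-2tA(y).$$

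For a competitor, let $Z=(f_1,\dots,f_K)$ consist of orthonormal top eigenfunctions of $T$. Set $y^*=Z/|Z|$, defined arbitrarily on the sphere where $Z=0$. By Lemmas D.1 and A.3, $Z$ converges in law to a standard Gaussian. The norm of a standard Gaussian vector has variance at most one, so $(E|Z|)^2\ge K-1-o(1)$. Since $T$ is positive semidefinite,
$$A(y^*)\ge\kappa_K\sum_j\langle y_j^*,f_j\rangle^2\ge\kappa_K\frac{(E|Z|)^2}K\ge\rho-\frac1K-o(1).$$

The law of $y^*$ converges to that of a uniform point $\sigma$ on the sphere. The second term of its loss therefore tends to $-2t+\log Ee^{2t\sigma_1}\le-2t+2t^2/K$. Comparing losses, every minimizer satisfies
$$A(y)\ge\rho-(1+t)/K-o(1).$$

On the other hand, $A(y)\le(\rho+C/N)(1-|Ey|^2)$. So for large $N$, both $|Ey|^2$ and the sum of $\delta^2$ over the coordinates of $y^0$ are at most $C_t/K$. Apply Lemma F.1 to each coordinate with $\alpha=K^{-1/4}$. ∎

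## G. Locally Generated Images

**Proof of Theorem 3.5.** For the i.i.d. field $\xi$, the operators $\Delta_R$ are mutually orthogonal projections. They group the Hoeffding components by bounding box. Let $\mathcal K_{ab}$ be the finite-dimensional range of $\Delta_R$ for the $a\times b$ rectangle at the origin, and let $\mathcal K=\bigoplus\mathcal K_{ab}$.

The map $\hat g_{ab}(u)=\tau_{-u}\Delta_{R+u}g$ is an isometry from centered functions into $\ell^2(\mathbb Z^2;\mathcal K)$, and it turns translations into shifts. For $\phi$ living on a finite set, put $[\phi]=\sum_u\hat\phi(u)$. Then $\|[\phi]\|=\|\phi\|_\circ$.

Let $\phi$ be a filter of finite range. By Lemma A.1, $\widehat{F_N\phi}-W\otimes[\phi]$ is $O(1/N)$ at $O(N)$ sites, is $O(N^{-2})$ at $O(N^2)$ others, and vanishes elsewhere. Hence
$$\|F_N\phi\|^2=\|\phi\|_\circ^2+O(1/N),\qquad\langle F_N\phi,TF_N\phi\rangle=\rho\|\phi\|_\circ^2+O(1/N).$$
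The nonsingularity hypothesis now gives $\kappa_K\ge\rho-C_K/N$.

Let $f$ be a centered function of $x_Q$. It depends on $\xi$ only in a square of side $N+m$. So $\hat f_{ab}$ is supported on a box with sides $N+m-a+1$ and $N+m-b+1$. Lemma A.1 gives
$$\langle f,Tf\rangle=\sum_{a,b}\langle\hat f_{ab},p*\hat f_{ab}\rangle\le\sum_{a,b}\Big(\rho+\frac{C-c(a+b)}N\Big)\|\hat f_{ab}\|^2 .$$
Thus $\kappa_1\le\rho+C/N$, and Proposition 1.1 applies. Each of the top $K$ unit eigenfunctions $f_N$ also satisfies $\sum(a+b)\|\hat f_{ab}\|^2\le C_K$.

For fixed $a,b$, the compression of convolution by $p$ to the box differs from $P_N\otimes P_N$ by $o(1)$ in norm, after padding with zeros. The spectral gap forces $\hat f_{ab}=W\otimes v_{ab}+o(1)$. The tail bound and finite dimensionality then give, along a subsequence, $\|\hat f_N-W\otimes v\|\to0$ for some $v\in\mathcal K$.

It remains to express $v$ through $x$ rather than $\xi$. By Cauchy–Schwarz, $[f_N]/\sum W\to v$. Each $f_N$ is itself a function of finitely many pixels of $x$. So $v$ can be approximated arbitrarily well by $[\phi]$ for a fixed filter $\phi$ of finite range, and along the subsequence
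$$\limsup\|f_N-F_N\phi\|\le\|v-[\phi]\| .$$

If no $r$ worked for some $\eta$, there would be minimizers at sizes $N_r\to\infty$ whose error exceeds $\eta$ for all filters of range $r$. Applying the argument above to their $K$ eigenfunctions gives a contradiction. ∎
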